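# Sharp orders per function value for generalized equations with a flat or semialgebraic set-valued part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many values of $F$ are needed to solve $0\in F(x)+G(x)$. The closed set-valued map $G$ is known, $G^{-1}$ is $M$-pseudo-Lipschitz, $F$ has a $p$-Hölder derivative of norm at most $d<1/M$, and the initial residual is small. In Banach spaces we give a derivative-free method whose R-order per function value is at least the root $\tau>1$ of $\sum_{i\ge1}q_i\tau^{-i}=1$, whenever $G$ has flatness exponents $q_i\in[0,p]$ at the solution found. In the worst case over maps with given exponents, no deterministic method has a higher order. For every semialgebraic $G$ whose inverse is also locally single-valued, the optimal deterministic worst-case number of values for accuracy $\varepsilon$ is $\ln\ln(1/\varepsilon)/\ln\tau_r+O(1)$. Here $\tau_r^{r+1}=\tau_r^r+p$, and $r$, assumed positive, is the local dimension of the set of possible solutions. Strict complementarity is not required.

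## 1. Introduction

Let $X$ and $Y$ be real Banach spaces. Our subject is the cost of solving the generalized equation
$$0\in F(x)+G(x).\tag{1.1}$$
The smooth map $F$ can only be evaluated point by point. The map $G:X\rightrightarrows Y$ is known and has closed graph; normal cones and subdifferentials are typical examples. We count values of $F$ and work in exact arithmetic.

Argyros and Hilout [2] treat (1.1) by Steffensen's method
$$0\in F(x_k)+[x_k,g(x_k);F](x_{k+1}-x_k)+G(x_{k+1}),\tag{1.2}$$
where $g$ is an auxiliary map that fixes the solution. They assume that $G^{-1}$ is $M$-pseudo-Lipschitz and that the divided differences satisfy a $p$-Hölder condition and have norm at most $d<1/M$. They obtain a sequence converging with order $1+p$.

In $\mathbb R^n$ the usual divided difference takes $n+1$ values of $F$. The guaranteed order per value is thus $(1+p)^{1/(n+1)}$, whatever $G$ is. Broyden-type updates for (1.1) are studied in [1], [9]. We know of no earlier result showing how the best order per value depends on $G$.

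Under hypotheses (H1)–(H4) of Section 2 we prove the following.

(a) If $G$ has flatness exponents $q=(q_i)$ at the limit point, then method (3.1) has R-order per value at least the root $\tau(q)$ of
$$\sum_{i\ge1}q_i\tau^{-i}=1.\tag{1.3}$$
The method does not need to know the exponents, and $X$ may be infinite dimensional (Theorem 3.1). For a variational inequality over any closed convex set in $\mathbb R^n$, the number of unknowns is replaced by the codimension of a face of the normal cone (Corollary 3.3).

(b) For each $q$, the order $\tau(q)$ is the best that deterministic methods can guarantee for all maps with these exponents (Theorem 4.1 and Remark 4.3).

(c) For each individual semialgebraic $G$ with locally single-valued inverse, we find the optimal deterministic number of evaluations up to an additive constant. The bound is uniform over degenerate and nearly degenerate problems (Theorem 5.1).

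For ordinary systems in $\mathbb R^n$ with $p=1$, equation (1.3) becomes $\tau^{n+1}=\tau^n+1$. This is the classical order of the sequential secant method with points in general position [18]; see [15] for a stabilized version. Our contribution is the dependence on $G$. Adversary bounds on the order of methods with memory go back to Brent, Winograd and Wolfe [6]. For methods without memory, see the recent papers [7], [8].

Several ideas are borrowed. Reduction to an active manifold is familiar for methods that use derivatives [16], [17]. The sets in Section 5 are the identifiable sets of [13], and we detect strata by an error bound as in [14]. Counting unpredictable observations by a determinant is a device of online learning [19], and our upper estimate of the determinant is in the spirit of [5]. The graph in Section 4 is a fractal interpolation function of the kind introduced in [3].

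## 2. Preliminaries

We write $B_a(x)$ for the closed ball of radius $a$ about $x$. The letters $c,C$ denote positive constants that may change from line to line.

Fix $(x_0,v_0)\in\operatorname{gph}G$, an exponent $p\in(0,1]$, and positive numbers $a,b,d,M,\nu,\sigma$. These data are known to the methods. Our hypotheses are:

**(H1)** $F$ is Fréchet differentiable on $B_a(x_0)$, and $\|F'(x)-F'(x')\|\le\nu\|x-x'\|^p$ there.

**(H2)** If $v,v'\in B_b(v_0)$ and $x\in G^{-1}(v)\cap B_a(x_0)$, then some $x'\in G^{-1}(v')$ satisfies $\|x'-x\|\le M\|v'-v\|$.

**(H3)** $\|F'(x)\|\le d$ on $B_a(x_0)$, and $Md<1$.

**(H4)** $\|F(x_0)+v_0\|\le\sigma$ and $2R\sigma\le\min\{a,b\}$, where $R=8(1+M)/(1-Md)^2$.

**Remark 2.1.** Up to an arbitrarily small increase of $M$, (H2) is the pseudo-Lipschitz property of $G^{-1}$. If (H1)–(H3) hold around a solution, then all four hypotheses hold, with halved radii, at every sufficiently close point of the graph.

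Suppose instead that $(F+G)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$. Replace $(F,G)$ by $(F-B,G+B)$, where $B$ is a bounded linear operator close to $F'(x^*)$. By the Lyusternik–Graves theorem [12], (H2) and (H3) then hold locally, with $Md$ as small as desired. In $\mathbb R^n$, one divided difference near $x^*$ supplies $B$.

**Definition 2.2.** An *exponent sequence* is a sequence $0=q_1\le q_2\le\dots\le p$ that is not identically zero. Equation (1.3) then has a unique root $\tau(q)>1$, and $\tau(q)\le1+p$. For $r\ge1$, let $q^r$ consist of $r$ zeros followed by $p,p,\dots$, and put $\tau_r=\tau(q^r)$. Thus
$$\tau_r^{r+1}=\tau_r^r+p.$$

**Definition 2.3.** The map $G$ is *$q$-flat* at $(x^*,v^*)\in\operatorname{gph}G$ if there are a constant $L$ and subspaces $\{0\}=T_0\subset T_1\subset\cdots$ of $X$, with $\dim T_i\le i$, such that
$$\operatorname{dist}(x-x^*,T_{i-1})\le L\big(\|x-x^*\|+\|v-v^*\|\big)^{1+q_i}\qquad(i\ge1)$$
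for all $(x,v)\in\operatorname{gph}G$ in a neighborhood of $(x^*,v^*)$.

Every $G$ on $\mathbb R^n$ is $q^n$-flat. Adding a bounded linear operator to $G$ preserves flatness.

**Lemma 2.4.** *Assume (H1). Let $x,z_0,\dots,z_k\in B_a(x_0)$, $\sum\alpha_i=1$, $\bar z=\sum\alpha_iz_i$ and $B\in L(X,Y)$. Then*
$$\Big\|F(x)-\sum\alpha_iF(z_i)-B(x-\bar z)\Big\|\le\|F'(x)-B\|\,\|x-\bar z\|+\nu\sum|\alpha_i|\,\|z_i-x\|^{1+p}.$$

*Proof.* Each remainder $F(z_i)-F(x)-F'(x)(z_i-x)$ has norm at most $\nu\|z_i-x\|^{1+p}$. Multiply by $\alpha_i$ and add. ∎

A *deterministic method* is any rule that, from the first $k$ values of $F$, selects an approximation $\xi_k$ and the next evaluation point. Its memory and its access to $G$ are unrestricted.

## 3. Convergence analysis

We run the successive approximations behind the Dontchev–Hager theorem [10], but evaluate $F$ only when earlier values fail to predict it. Put
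$$\theta=(1+Md)/2,\qquad t_j=\sigma\theta^j.$$
The points $z_0,z_1,\dots$ at which $F$ is evaluated are called *nodes*.

At step $j$, look for coefficients $\alpha_i$ on the existing nodes such that $\sum\alpha_i=1$ and
$$d\,\Big\|x_j-\sum\alpha_iz_i\Big\|+\nu\sum|\alpha_i|\,\|z_i-x_j\|^{1+p}\le t_j .$$
This is a finite-dimensional convex problem. If such coefficients exist, put $f_j=\sum\alpha_iF(z_i)$. Otherwise make $x_j$ a new node and put $f_j=F(x_j)$. Then choose
$$v_{j+1}=-f_j,\qquad x_{j+1}\in G^{-1}(v_{j+1}),\qquad\|x_{j+1}-x_j\|\le M\|v_{j+1}-v_j\|.\tag{3.1}$$

**Theorem 3.1.** *Assume (H1)–(H4). Method (3.1) is well defined, and every sequence it generates converges to a solution $x^*$ of (1.1). With $v^*=-F(x^*)$,*
$$\|x_j-x^*\|+\|v_j-v^*\|\le Rt_j.\tag{3.2}$$
*Suppose also that $G$ is $q$-flat at $(x^*,v^*)$, and let $\tau=\tau(q)$. Then the nodes satisfy*
$$\|z_k-x^*\|\le C\exp(-c\tau^k).$$
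*For $0<\varepsilon<1/e$, at most $\ln\ln(1/\varepsilon)/\ln\tau+C$ values of $F$ are computed before $Rt_j\le\varepsilon$. The constants do not depend on $k$ or $\varepsilon$.*

The theorem rests on a geometric fact: points of a flat set cannot remain unpredictable unless they converge quickly.

**Proposition 3.2.** *For each exponent sequence $q$ there are $c_1,C_1>0$, depending only on $q$ and $p$, with the following property. Let $z_0,\dots,z_k\in X$, $1>\delta_0\ge\dots\ge\delta_k>0$ and $L\ge2$. Suppose that*
$$\delta_j\le L\Big(\Big\|z_j-\sum_{i<j}\alpha_iz_i\Big\|+\sum_{i<j}|\alpha_i|\delta_i^{1+p}\Big)\quad\text{whenever }1\le j\le k,\ \sum_{i<j}\alpha_i=1.\tag{3.3}$$
*Suppose also that, for some $\hat x\in X$ and nested subspaces $T_i$ with $\dim T_i\le i$,*
$$\operatorname{dist}(z_j-\hat x,T_{i-1})\le L\delta_j^{1+q_i}\qquad(0\le j\le k,\ i\ge1).\tag{3.4}$$
*If $\delta_0\le L^{-C_1}$, then $\ln(1/\delta_k)\ge c_1\tau(q)^k\ln(1/\delta_0)$.*

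*Proof of Proposition 3.2.* We first show that, for $k\ge1$,
$$\delta_k\le(4Lk)^{2k}\,\delta_0\prod_{i=1}^k\delta_{k-i}^{\,q_i}.\tag{3.5}$$

The space $E=T_{k-1}+\operatorname{span}\{z_j-\hat x\}$ has dimension at most $2k$. By John's theorem it carries a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt{2k}\,\|\cdot\|$. Lift the points to
$$\hat z_j=(z_j-\hat x,\ \delta_j^{1+p}e_j)\in E\oplus\mathbb R^{k+1},$$
where $e_0,\dots,e_k$ is the standard basis. Let $V$ be $k!$ times the volume of the simplex with these vertices.

The number $V$ is the product, over $j=1,\dots,k$, of the distances from $\hat z_j$ to the affine hull of its predecessors. Hence (3.3) and the Cauchy–Schwarz inequality give
$$V\ge(L\sqrt{2k})^{-k}\,\delta_1\cdots\delta_k.$$

On the other hand, $V$ is the norm of the exterior product of the vectors $\hat z_j-\hat z_k$, $j<k$. Take an orthonormal basis of $E$ adapted to $T_1\subset\dots\subset T_{k-1}$, and append $e_0,\dots,e_k$. By (3.4), the $i$-th coordinate of $\hat z_j-\hat z_k$ has modulus at most
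$$2L\sqrt{2k}\;\delta_j^{1+q_{\min(i,k)}}.$$
Consider one term in the expansion of a $k\times k$ minor. By the rearrangement inequality, the product of these bounds is largest when the exponents used are $q_1,\dots,q_k$ and $q_i$ is paired with $\delta_{k-i}$. There are at most $2^{3k+1}\le16^k$ minors, so
$$V\le4^k\,k!\,(2L\sqrt{2k})^k\prod_{i=1}^k\delta_{k-i}^{1+q_i}.$$
The two estimates of $V$ give (3.5). The same argument applies to every initial segment of the points.

Put $\tau=\tau(q)$, $\beta_j=\ln(1/\delta_j)$ and $\eta=(\tau-1)/p\le1$. By (3.5),
$$\beta_j\ge\beta_0+\sum_{i=1}^jq_i\beta_{j-i}-2j\ln(4Lj)\qquad(1\le j\le k).$$
By (1.3),
$$0\le1-\sum_{i=1}^jq_i\tau^{-i}\le\tau^{-j}/\eta.$$
Induction on $j$ therefore yields
$$\tau^{-j}\beta_j\ge\eta\beta_0-\sum_{l=1}^j2l\ln(4Ll)\,\tau^{-l}\ge\eta\beta_0-C\ln L,$$
where $C$ depends only on $\tau$. Take $c_1=\eta/2$ and $C_1=2C/\eta$. ∎

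*Proof of Theorem 3.1.* Lemma 2.4 with $B=0$ shows that
$$\|f_j-F(x_j)\|\le t_j.\tag{3.6}$$
Put $\kappa=4/(1-Md)$. We claim that $\|v_{j+1}-v_j\|\le\kappa t_j$. For $j=0$ the left side is at most $2\sigma$. If the claim holds for $j$, then
$$\|v_{j+2}-v_{j+1}\|\le d\|x_{j+1}-x_j\|+2t_j\le(Md\kappa+2)t_j=\kappa t_{j+1}.$$
The total displacement of $(x_l,v_l)$ from step $j$ onward is thus at most $(1+M)\kappa t_j/(1-\theta)=Rt_j$. By (H4), the induction stays inside $B_{a/2}(x_0)\times B_{b/2}(v_0)$, so (H2) supplies each new iterate. The sequence converges, its limit solves (1.1) because the graph is closed, and (3.2) holds. This part of the proof uses only (3.1) and (3.6).

Let $\delta_k$ be the value of $t_j$ at the step that creates $z_k$. Then $\delta_k\le\sigma\theta^k$, and $\|z_i-z_k\|\le R\delta_i$ for $i<k$. The prediction test failed at $z_k$, which gives (3.3) with a fixed $L$. Condition (3.3) is inherited by every tail of the nodes, since coefficients may be zero.

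By flatness and (3.2), a sufficiently late tail satisfies (3.4) with $\hat x=x^*$ and a fixed $L$. Start the tail so late that also $\delta_k\le L^{-C_1}$. Proposition 3.2 gives $\delta_k\le C\exp(-c\tau^k)$. Both remaining assertions follow from this and (3.2). ∎

For monotone maps, flatness requires no smoothness.

**Corollary 3.3.** *In Theorem 3.1, let $Y=X^*$ and $G=B+G_0$, with $B$ bounded linear and $G_0$ monotone. Put $w^*=v^*-Bx^*$. Suppose that $G_0(x^*)$ contains a neighborhood of $w^*$ in $w^*+T^\perp$, where $T$ is a subspace of $X$ of dimension at most $r$, and $r\ge1$. Then the R-order per function value is at least $\tau_r$.*

*Proof.* Let the neighborhood contain a closed ball of radius $\eta$. For $(x,w)\in\operatorname{gph}G_0$ and $e\in T^\perp$ with $\|e\|\le1$, monotonicity gives $\langle w-w^*-\eta e,\,x-x^*\rangle\ge0$. Taking the supremum over $e$,
$$\eta\operatorname{dist}(x-x^*,T)\le\|w-w^*\|\,\|x-x^*\|.$$
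Thus $G$ is $q^r$-flat, with $T_i=\{0\}$ for $i<r$ and $T_i=T$ for $i\ge r$. ∎

**Example 3.4.** (i) Let $G_0$ be the normal cone map of any closed convex set in $\mathbb R^n$. For $r$ one may take the codimension of the smallest face of $G_0(x^*)$ containing $w^*$, or $1$ if that codimension is zero.

(ii) Let $X=\ell^2$ and $G=I+\partial\|\cdot\|_1$. Since $w_i^*\to0$, the corollary applies with $T$ spanned by the finitely many coordinate vectors for which $|w_i^*|=1$. The order per value exceeds one, although $X$ is infinite dimensional.

(iii) Let the domain of $G$ lie in an $r$-dimensional $C^{1,s}$ submanifold of $\mathbb R^n$, where $r\ge1$ and $0<s\le p$. One may take $q_i=0$ for $i\le r$, $q_i=s$ for $r<i\le n$, and $q_i=p$ for $i>n$. Then (1.3) reads
$$\tau-1=s\tau^{-r}+(p-s)\tau^{-n}.$$

**Remark 3.5.** Since $\tau_n^{n+1}>1+p$, the order per value in $\mathbb R^n$ always exceeds the one guaranteed for (1.2). No auxiliary map $g$ is needed. On the other hand, (H1) is stronger than the centered Hölder condition of [2]; it corresponds to the condition called (H1)′ there. Method (3.1) solves $O(\ln(1/\varepsilon))$ inclusions involving $G$ alone. Section 6 gives a version with one subproblem per function value.

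## 4. Sharpness of the order

For a map $f$ on $\mathbb R^n$, let $\|f\|_*$ be the maximum of $\sup\|f\|$, $\sup\|f'\|$ and the $p$-Hölder constant of $f'$.

**Theorem 4.1.** *Let $q$ be an exponent sequence with $q_i=p$ for $i>n$. There is a map $G:\mathbb R^n\rightrightarrows\mathbb R^n$ with $0\in G(0)$, which is $q$-flat at every point of its graph, has a single-valued Lipschitz inverse on $\mathbb R^n$, and has the following property.*

*For each $\gamma>0$ there is a constant $C$ such that, for every deterministic method, some $F$ with $\|F\|_*\le\gamma$ gives (1.1) exactly one solution $x^*$ and*
$$\|\xi_k-x^*\|\ge\exp\big(-C\tau(q)^k\big)\qquad\text{for all }k\ge0.$$
*If $q=q^n$, one may take $G$ to be the identity.*

For small $\gamma$, these problems satisfy (H1)–(H4) at $(0,0)$.

We need some notation. Let $r$ be the number of zeros in $q$, and let $u(x)\in\mathbb R^r$ consist of the first $r$ coordinates of $x$. Put
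$$D_\lambda=\operatorname{diag}(\lambda^{1+q_1},\dots,\lambda^{1+q_n}),\qquad s_m=m+q_1+\dots+q_m.$$
Let $\mathcal N$ be the group of matrices that agree with the identity in every position $(i,j)$ with $q_i\le q_j$. Let $\mathcal A$ be the space of affine functions on $\mathbb R^n$, with orthonormal basis consisting of $1$ and the coordinate functions $x^1,\dots,x^n$. An affine map $A$ acts on $\mathcal A$ and its exterior powers by composition; we write $A^*$ for this action.

**Lemma 4.2.** *There are $c_0\in(0,1)$, points $y_1,\dots,y_N\in\mathbb R^n$ and matrices $E_1,\dots,E_N\in\mathcal N$ with the following properties. The points $u_i=u(y_i)$ are distinct, nonzero, and lie in $(-1,1)^r$. Given $\zeta,\zeta'\in\mathbb R^r$ and $\omega_m\in\Lambda^{m+1}\mathcal A$ for $0\le m\le n$, there is an index $i$ such that $\|u_i-\zeta\|\ge c_0$, $\|u_i-\zeta'\|\ge c_0$, and*
$$\big|(y_i+E_iD_\lambda\,\cdot)^*\omega_m\big|\ge c_0\lambda^{s_m}|\omega_m|\qquad(0\le m\le n,\ \lambda>0).$$

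*Proof.* For $y\in\mathbb R^n$ and a lower unitriangular matrix $U$, put
$$\pi_m(y,U)=(1,y)\wedge(0,Ue_1)\wedge\dots\wedge(0,Ue_m).$$
The pairing $\langle\omega,\pi_m(y,U)\rangle$ is the coefficient of $1\wedge x^1\wedge\dots\wedge x^m$ in $(y+U\cdot)^*\omega$. Up to scalars, the values of $\pi_m$ include all decomposable $(m+1)$-vectors with nonzero leading coordinate. So they span $\Lambda^{m+1}\mathbb R^{n+1}$, and the preimage under $\pi_m$ of a proper subspace is a proper algebraic set.

Take $N=2^{n+1}+2$. Choose pairs $(y_i,U_i)$ successively, with $u_i$ as required, avoiding finitely many proper algebraic sets each time. In this way we ensure that, for every $m$, any $\binom{n+1}{m+1}$ of the vectors $\pi_m(y_i,U_i)$ are linearly independent.

If all $\omega_m$ have norm one, then fewer than $2^{n+1}$ indices make some pairing $\langle\omega_m,\pi_m(y_i,U_i)\rangle$ vanish. After any two indices are deleted, there remains one for which all the pairings are nonzero. By compactness, it can be chosen so that their moduli exceed a fixed positive constant. For small $c_0$, each of $\zeta,\zeta'$ excludes at most one index.

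Finally, write $U_i=E_iV_i$, where $V_i$ is the block diagonal part of $U_i$ for the blocks of equal exponents. Then $E_i\in\mathcal N$ and $E_iD_\lambda=U_iD_\lambda V_i^{-1}$. The factor $D_\lambda$ multiplies the leading coefficient by $\lambda^{s_m}$, and $V_i^{-1}$ changes norms by a bounded factor. ∎

*Proof of Theorem 4.1.*

**Step 1: construction of $G$.** Put $y_0=0$, $u_0=0$, $E_0=I$ and $\Omega=[-1,1]^r$. Fix $\lambda\in(0,1)$ so small that $\lambda\sqrt r\le c_0/2$ and the cubes $u_i+\lambda\Omega$, $0\le i\le N$, are disjoint and interior to $\Omega$. The maps $A_i=y_i+E_iD_\lambda\,\cdot$ have the form
$$A_i(u,y)=(u_i+\lambda u,\ h_i(u)+S_iy),\qquad(u,y)\in\mathbb R^r\times\mathbb R^{n-r},$$
with $h_i$ affine. Since $\|S_i\|=O(\lambda^{1+q_{r+1}})$, we may also assume $\|S_i\|\le\lambda/2$.

Choose a smooth map $H$, supported in the interior of $\Omega$, with $H(u_i+\lambda u)=h_i(u)$ for $u\in\Omega$. The right side of the equation
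$$h=H+\sum_{i=0}^NS_i\,h\big((\cdot-u_i)/\lambda\big)$$
is a contraction on the Lipschitz maps $\mathbb R^r\to\mathbb R^{n-r}$ vanishing outside $\Omega$. Let $h$ be the solution and $\Gamma$ its graph. Then $h(0)=0$, and $A_i$ maps the part of $\Gamma$ over $\Omega$ onto the part over $u_i+\lambda\Omega$. If $r=n$, there is no $h$ and $\Gamma=\mathbb R^n$.

Define $G(x)=\{u(x)\}\times\mathbb R^{n-r}$ for $x\in\Gamma$, and $G(x)=\emptyset$ otherwise. Its inverse $v\mapsto(u(v),h(u(v)))$ is Lipschitz.

For a word $w=i_1\dots i_l$ in the letters $0,\dots,N$, put $\rho=\rho(w)=\lambda^l$. Then
$$A_w:=A_{i_1}\circ\dots\circ A_{i_l}=x_w+U_wD_\rho\,\cdot,\qquad U_w=\prod_{j=0}^{l-1}D_\lambda^jE_{i_{j+1}}D_\lambda^{-j}\in\mathcal N,$$
with $x_w\in\Gamma$. The factors tend to $I$ geometrically. Hence $U_w$ and $U_w^{-1}$ are uniformly bounded, and they converge along infinite words. Call $u(x_w)+\rho\Omega$ the cube of $w$.

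**Step 2: flatness.** Let $\hat x\in\Gamma$ lie over the cubes of all prefixes of an infinite word, and let $U$ be the limit matrix of that word. For $x\in\Gamma$ near $\hat x$, $x\ne\hat x$, let $w$ be the longest prefix whose cube contains $u(x)$, and put $\rho=\rho(w)$. Since each cube is interior to the preceding one, $\|x-\hat x\|\ge c\rho$.

We have $U=U_wD_\rho U'D_\rho^{-1}$, where $U'$ is the limit matrix of the rest of the word. Therefore
$$U^{-1}(x-\hat x)=D_\rho\,U'^{-1}\big(A_w^{-1}x-A_w^{-1}\hat x\big).$$
The vector in parentheses is bounded, so the $i$-th coordinate of the left side is $O(\rho^{1+q_i})$. This proves flatness, with $T_i=\operatorname{span}\{Ue_1,\dots,Ue_{\min(i,n)}\}$.

Near any other point of $\Gamma$, the Neumann series for $h$ is a finite sum, so $\Gamma$ is a smooth $r$-dimensional manifold. There $G$ is $q^r$-flat, and hence $q$-flat.

**Step 3: the adversary's state.** We seek $F=-(\varphi,0)$ with $\varphi:\mathbb R^n\to\mathbb R^r$. A point $x\in\Gamma$ solves (1.1) exactly when $\varphi(x)=u(x)$. The solution is unique if $\|\varphi\|_*$ is small.

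For a finite set $Q$, let $\mathcal B(Q)$ be the set of scalar functions $f$ with $\|f\|_*\le1$ and $f|_Q=0$. Let $J_wf\in\mathcal A$ be the first-order Taylor polynomial of $f\circ A_w$ at $0$. Define
$$P(Q,x)=\sup_{f\in\mathcal B(Q)}|f(x)|,\qquad W_m(Q,w)=\rho(w)^{-s_m}\sup_{f_0,\dots,f_m\in\mathcal B(Q)}|J_wf_0\wedge\dots\wedge J_wf_m|$$
for $0\le m\le n$. Put $W_m=W_n$ for $m>n$.

Let $\gamma_k=\gamma_0(\lambda^2/2)^k$, with $\gamma_0$ small. In Steps 3 and 4, constants are independent of $k$, $\gamma_0$ and the method. After $k$ evaluations, at the points of a set $Q_k$, the adversary holds a word $w_k$ and a map $\varphi_k$ consistent with all answers. Writing $x_k=x_{w_k}$, $\rho_k=\rho(w_k)$ and $P_k=P(Q_k,x_k)$, it maintains
$$\varphi_k(x_k)=u(x_k),\qquad\|\varphi_k\|_*\le1,\qquad\lambda\gamma_kP_k<\rho_k\le\gamma_kP_k.\tag{4.1}$$
In particular,
$$W_0(Q_k,w_k)\le CP_k\le C\rho_k/\gamma_k.\tag{4.2}$$

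Initially $Q_0=\emptyset$, $\varphi_0=0$, $P_0=1$, and $w_0$ is a string of zeros of suitable length. Cutoffs of $1,x^1,\dots,x^n$ show that $W_m(Q_0,w_0)\ge c$ for all $m$.

**Step 4: one evaluation.** The method now names $\xi_k$ and a point $z$. Put $Q_{k+1}=Q_k\cup\{z\}$, $w=w_k$ and $\rho=\rho_k$. We shall restore (4.1) in such a way that
$$W_m(Q_{k+1},w_{k+1})\ge c\gamma_k\,\rho_k^{q_{m+1}}\,W_{m+1}(Q_k,w_k)\qquad(m\ge0).\tag{4.3}$$

For each $m<n$, take $f_0,\dots,f_{m+1}\in\mathcal B(Q_k)$ attaining at least half the supremum in $W_{m+1}(Q_k,w)$. Number them so that $|f_{m+1}(z)|$ is largest. Subtracting multiples of $f_{m+1}$ from the others gives functions $g_0,\dots,g_m$ of norm at most $2$ that vanish on $Q_{k+1}$. This operation preserves the full exterior product. By (4.2), the form $\omega_m=J_wg_0\wedge\dots\wedge J_wg_m$ satisfies
$$|\omega_m|\ge c\gamma_k\,\rho^{s_m+q_{m+1}}\,W_{m+1}(Q_k,w).\tag{4.4}$$

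For $m=n$, perform the same elimination on $n+1$ functions, but keep the pivot as $g_n$. Then
$$|\omega_n|\ge\tfrac12\rho^{s_n}W_n(Q_k,w),\tag{4.5}$$
and only this pivot may fail to vanish at $z$.

Apply Lemma 4.2 to these forms and to $\zeta=u(z-x_k)/\rho$, $\zeta'=u(\xi_k-x_k)/\rho$. With the resulting index $i$, put $x_{k+1}=A_w(y_i)$. Then
$$\|x_{k+1}-x_k\|\le C\rho,\qquad\|x_{k+1}-z\|\ge c_0\rho,\qquad\|u(x_{k+1}-\xi_k)\|\ge c_0\rho.\tag{4.6}$$

Functions in $\mathcal B(Q_k)$ are $1$-Lipschitz, so $\operatorname{dist}(x_k,Q_k)\ge P_k\ge\rho/\gamma_0$. For small $\gamma_0$, the open ball of radius $c_0\rho$ about $x_{k+1}$ therefore misses $Q_{k+1}$. Let $\chi$ be a cutoff supported in this ball and equal to $1$ near its center, with $\|\chi'\|\le C/\rho$ and $\|\chi''\|\le C/\rho^2$.

For each function $g$ chosen above, let $\ell$ and $\tilde\ell$ be its first-order Taylor polynomials at $x_k$ and $x_{k+1}$. We modify $g$ as follows.

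- Unless $g$ is the retained pivot, replace it by $g+\chi(\ell-\tilde\ell)$. On the support of $\chi$, the function $\ell-\tilde\ell$ is $O(\rho^{1+p})$ and has gradient $O(\rho^p)$. The new Taylor polynomial at $x_{k+1}$ is $\ell$.
- Replace the retained pivot by $\gamma_k\rho^p\chi\ell$. On the support of $\chi$ we have $|\ell|\le C\rho/\gamma_k$. The new Taylor polynomial at $x_{k+1}$ is $\gamma_k\rho^p\ell$.

In both cases the term containing $\chi$ has gradient $O(\rho^p)$ and Hessian $O(\rho^{p-1})$, so its gradient has bounded $p$-Hölder constant. Thus all the new functions have norm at most $C$, and they vanish on $Q_{k+1}$.

The number $P_{k+1}=P(Q_{k+1},x_{k+1})$ is positive and at most $P_k+C\rho\le2P_k$. Hence $\gamma_{k+1}P_{k+1}<\lambda\rho$. We can therefore choose $w_{k+1}=w\,i\,0\cdots0$ so that the last condition of (4.1) holds. Then
$$A_{w_{k+1}}=A_w\circ\big(y_i+E_iD_{\rho_{k+1}/\rho}\,\cdot\big).$$
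Apply the inequality of Lemma 4.2 to the new functions. Together with (4.4) it gives (4.3) for $m<n$. Together with (4.5) it gives (4.3) for $m\ge n$, where $q_{m+1}=p$.

It remains to move the solution. Take $f\in\mathcal B(Q_k)$ with $f(x_k)\ge3P_k/4$. Then $f(x_{k+1})\ge P_k/2$. Put
$$\varphi_{k+1}=\varphi_k+\frac{u(x_{k+1})-\varphi_k(x_{k+1})}{f(x_{k+1})}\,f,$$
and answer the query at $z$ using $\varphi_{k+1}$. Earlier answers are unchanged, and $\|\varphi_{k+1}-\varphi_k\|_*\le C\rho/P_k\le C\gamma_k$. So (4.1) is restored.

**Step 5: the limit.** For small $\gamma_0$, the maps $\varphi_k$ converge to a map $\varphi$ of norm at most $\gamma$ that is consistent with every answer. The unique solution is $x^*=\lim x_k$. It lies over the cube of the word $w_ki$ chosen at step $k$. By (4.6) and the choice of $\lambda$,
$$\|\xi_k-x^*\|\ge c_0\rho_k/2.$$

Iterate (4.3) $k$ times, starting from $m=0$, and use (4.2). For $\beta_k=\ln(1/\rho_k)$ this gives
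$$\beta_k\le\sum_{i=1}^kq_i\beta_{k-i}+C(k+1)^2,$$
where $C$ now depends on $\gamma_0$. With $\tau=\tau(q)$, equation (1.3) yields
$$\tau^{-k}\beta_k\le\max_{j<k}\tau^{-j}\beta_j+C(k+1)^2\tau^{-k}\qquad(k\ge1).$$
The last terms are summable, so $\beta_k\le C\tau^k$. ∎

**Remark 4.3.** Let $q$ be any exponent sequence. Replacing $q_i$ by $p$ for $i>n$ strengthens flatness, and the resulting roots decrease to $\tau(q)$ as $n\to\infty$. Hence no order above $\tau(q)$ can be guaranteed for all $q$-flat maps. By continuity of the root in $q_2,\dots,q_n$, every number in $[\tau_n,\tau_1]$ is the exact optimal deterministic order for some $G$ on $\mathbb R^n$.

## 5. Semialgebraic generalized equations

Let $X=Y=\mathbb R^n$, and let $\operatorname{gph}G$ be closed and semialgebraic. The possible solutions near $(x_0,v_0)$ form the compact semialgebraic set
$$K(a,b)=\{x\in B_a(x_0):G(x)\cap B_b(v_0)\ne\emptyset\}.$$
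For a semialgebraic set $Z$, the dimension of $Z\cap K(a,b)$ is constant for all small $a,b$. Denote this value by $r(Z)$.

Fix a finite family $\mathcal Z$ of semialgebraic sets with $r(Z)\ge1$. The choice $Z=\mathbb R^n$ puts no restriction on the solution. Take $a,b$ so small that these dimensions are attained and (H2) holds. Fix $d,\nu,\sigma$ as allowed by (H3) and (H4), and let $\mathcal F$ be the class of all $F$ satisfying (H1), (H3) and (H4). For the lower bound we also require local single-valuedness of $G^{-1}$, in the following form.

**(H2)′** $\|x-x'\|\le M\|v-v'\|$ for all $(x,v),(x',v')\in\operatorname{gph}G\cap(B_a(x_0)\times B_b(v_0))$.

**Theorem 5.1.** *In this setting there is a constant $C$ such that the following holds for every $Z\in\mathcal Z$ and $0<\varepsilon<1/e$.*

(i) *One deterministic method, the same for all $Z$ and $\varepsilon$, converges for every $F\in\mathcal F$ to a solution $x^*$. If $x^*\in Z$, it produces a point certified to be within $\varepsilon$ of $x^*$ after at most*
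$$\frac{\ln\ln(1/\varepsilon)}{\ln\tau_{r(Z)}}+C$$
*evaluations.*

(ii) *Assume (H2)′. Suppose a deterministic method attains accuracy $\varepsilon$ for every $F\in\mathcal F$ whose solution in $B_a(x_0)$ is unique and lies in $Z$. Then for some such $F$ it uses at least*
$$\frac{\ln\ln(1/\varepsilon)}{\ln\tau_{r(Z)}}-C$$
*evaluations.*

The difficulty in (i) is uniformity. A solution may lie arbitrarily close to a singular stratum of $K(a,b)$, where the curvature is unbounded.

We use the following standard facts [4], [20]. First-order definitions preserve semialgebraicity. Semialgebraic set-valued maps have semialgebraic selections, and semialgebraic sets and maps admit $C^2$ cell decompositions. Taking closures preserves dimension. A semialgebraic function on $(0,1)$ is bounded near $0$ by a power of $1/t$.

**Lemma 5.2.** *There are compact semialgebraic sets $\emptyset=K_{-1}\subset K_0\subset\dots\subset K_n=K(a,b)$ and an integer $N$ with these properties. Each $K_i\setminus K_{i-1}$ is empty or an $i$-dimensional $C^2$ manifold. For $Z\in\mathcal Z$ we have $Z\cap K_n\subset K_{r(Z)}$. For all small $t>0$,*
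$$\operatorname{dist}(x'-x,T_xK_i)\le t^{-N}\|x'-x\|^2\quad\text{if }x,x'\in K_i,\ \operatorname{dist}(x,K_{i-1})\ge t,\tag{5.1}$$
*where $T_xK_i$ is the tangent space.*

*Proof.* Proceed downward from $K_n$. Let $K_{i-1}$ consist of the points of $K_i$ near which $K_i$ is not an $i$-dimensional $C^2$ manifold, together with the closures of those $Z\cap K_n$ with $r(Z)<i$. This set is compact, semialgebraic and of dimension less than $i$.

For fixed $t$, take the supremum of $\operatorname{dist}(x'-x,T_xK_i)/\|x'-x\|^2$ over the pairs $x\ne x'$ in (5.1), with value zero if there are none. It is finite by compactness and $C^2$ smoothness. It is semialgebraic in $t$, and so at most $t^{-N}$ for small $t$. ∎

*Proof of Theorem 5.1.* (i) We use iteration (3.1) with a different rule for $f_j$. Let $j_0$ be a large integer independent of $F$. For $j<j_0$ put $f_j=F(x_j)$. Then compute the forward-difference matrix $B$ at $x_{j_0}$ with increment $t_{j_0}$. As long as (3.6) holds, the displacement bound in the proof of Theorem 3.1 gives, for $j\ge j_0$,
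$$\|F'(x_j)-B\|\le\nu(\sqrt n+R^p)\,t_{j_0}^p\le d_0:=1/(4R).$$

Start a new list of nodes and a pointer $i=0$. At step $j\ge j_0$, apply the test of Section 3 with $d_0$ in place of $d$.

- If the test succeeds, put $f_j=\sum\alpha_lF(z_l)+B(x_j-\sum\alpha_lz_l)$.
- Otherwise increase $i$, if necessary, until $\operatorname{dist}(x_j,K_i)\le2Rt_j$. Take a nearest point $z\in K_i$ to $x_j$ as the new node, and put $f_j=F(z)+B(x_j-z)$.

The pointer stops because $x_j\in K_n$. Lemma 2.4 gives (3.6) in both cases; in the second, the error is at most $t_j/2+\nu(2Rt_j)^{1+p}\le t_j$. So the iterates converge to a solution $x^*$, and (3.2) holds.

Let $\delta_k$ be the value of $t_j$ at the step that creates $z_k$. This node is within $3R\delta_k$ of all later iterates and of $x^*$. At that step the test failed and $d_0\|x_j-z_k\|\le\delta_k/2$. Hence (3.3) holds with a constant $L_0$ independent of $F$. After enlarging $L_0$, (3.4) holds as well for $q=q^n$ and $\hat x=x^*$.

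Suppose that $x^*\in Z$, and put $r=r(Z)$. Then $x^*\in K_r$, so by (3.2) the pointer never exceeds $r$. The nodes therefore split into at most $r+1$ consecutive blocks on which the pointer is constant.

Consider a block with pointer $i$ and first index $k_1$, and write $\delta=\delta_{k_1}\le t_{j_0}$. The pointer rule and (3.2) give
$$\operatorname{dist}(x^*,K_{i-1})>R\delta.$$
Let $C_1$ be the constant of Proposition 3.2 for $q^r$, and put $N'=\max\{2,(N+1)C_1\}$.

First apply the proposition with $q^n$ and $L_0$, starting at $k_1$. It gives an integer $l$, independent of $F$, such that $\delta_{k_1+l}\le\delta^{N'}$ whenever this node exists. Every node $z_k$ of the block with $k\ge k_1+l$ then satisfies
$$\operatorname{dist}(z_k,K_{i-1})\ge R\delta-3R\delta^2\ge\delta.$$
By (5.1), for $k_1+l\le j\le k$,
$$\operatorname{dist}(z_j-z_k,T_{z_k}K_i)\le\delta^{-N}(6R\delta_j)^2\le\delta^{-N-1}\delta_j^{1+p}.$$

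These nodes thus satisfy (3.3) and (3.4) with $q=q^r$, $\hat x=z_k$ and $L=\delta^{-N-1}$. Since $\delta_{k_1+l}\le L^{-C_1}$, the proposition applies a second time. Absorbing the first $l$ nodes into the constant, we obtain
$$\ln(1/\delta_k)\ge c\,\tau_r^{k-k_1}\ln(1/\delta_{k_1})$$
throughout the block, with $c$ independent of $F$.

The sequence $\delta_k$ decreases and the number of blocks is bounded. Hence $\ln(1/\delta_k)\ge c\tau_r^k$ for every node. Only $j_0+n+1$ other evaluations are made, so (i) follows from (3.2).

(ii) Put $r=r(Z)$. The set $Z\cap K(a,\sigma)$ has dimension $r$. On it, choose a semialgebraic selection of $G(x)\cap B_\sigma(v_0)$, and restrict to an $r$-dimensional $C^2$ cell on which the selection is $C^2$. Such a cell is a graph over $r$ of the coordinates. After rescaling, we obtain $C^2$ maps $\eta,\psi$ on the closed unit ball of $\mathbb R^r$ and an affine map $\pi:\mathbb R^n\to\mathbb R^r$ such that
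$$\eta(u)\in Z\cap B_a(x_0),\qquad\psi(u)\in G(\eta(u))\cap B_\sigma(v_0),\qquad\pi(\eta(u))=u.$$

For $\varphi:\mathbb R^r\to\mathbb R^r$ with $\|\varphi\|_*\le\gamma$, put $F=-\psi\circ\varphi\circ\pi$. If $\gamma$ is small, then $F\in\mathcal F$. If $u^*$ is the fixed point of $\varphi$, then $x^*=\eta(u^*)\in Z$ solves (1.1). By (H2)′ and $Md<1$, it is the only solution in $B_a(x_0)$.

One value of $\varphi$ supplies one value of $F$, and $\|\pi(\xi)-u^*\|\le C\|\xi-x^*\|$. So a method for $F$ yields a method for the equation $u=\varphi(u)$. Apply Theorem 4.1 in $\mathbb R^r$ with $q=q^r$. For some $\varphi$, the error after $k$ evaluations is at least $\exp(-C\tau_r^k)$, with $C$ independent of the method. This proves (ii). ∎

**Example 5.3.** Let $G=B+N_S$, where $B$ is linear and $N_S$ is the normal cone map of a closed convex set $S$. Put $w_0=v_0-Bx_0$.

(i) If $S$ is polyhedral, then $K(a,b)$ coincides near $x_0$ with the face of $S$ exposed by $w_0$. So $r(\mathbb R^n)$ is the dimension of the critical cone. In this case (H2) implies (H2)′ after shrinking the radii, because the pseudo-Lipschitz property and strong regularity are equivalent for polyhedral variational inequalities [11].

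(ii) Let $S$ be the cone of positive semidefinite $m\times m$ matrices, and let $Z$ be the set of symmetric matrices of rank $s\ge1$, where $\operatorname{rank}x_0\le s\le m-\operatorname{rank}w_0$. Near $x_0$ there is a matrix of $S\cap Z$ annihilated by $w_0$. Its neighbors in $Z$ are annihilated by small rotations of $w_0$. Hence
$$r(Z)=s(2m-s+1)/2.$$
For a solution of rank one, the leading term of the cost is thus governed by $m$ rather than by the number $m(m+1)/2$ of unknowns. This holds with or without strict complementarity.

## 6. Variant of method and conclusion

The order $\tau(q)$ is also attained by an iteration of the same form as (1.2). At step $k$, put $\delta_k=\|F(x_k)+v_k\|$, and stop if $\delta_k=0$. Choose any $B_k\in L(X,Y)$ satisfying the convex constraints
$$\|B_k\|\le d,\qquad\|F(x_i)-F(x_k)-B_k(x_i-x_k)\|\le\nu\|x_i-x_k\|^{1+p}\quad(i<k).\tag{6.1}$$
With $m_k(x)=F(x_k)+B_k(x-x_k)$, choose $x_{k+1}$ so that
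$$0\in m_k(x_{k+1})+G(x_{k+1}),\qquad\|x_{k+1}-x_k\|\le\frac{M\delta_k}{1-Md},\tag{6.2}$$
and put $v_{k+1}=-m_k(x_{k+1})$. Each step uses one new value of $F$.

**Theorem 6.1.** *Assume (H1)–(H3) with $Md<1/3$. Put $R'=(1+M)/(1-3Md)$, and suppose that $R'\delta_0\le\min\{a,b\}$. Then (6.1)–(6.2) is well defined, and it either stops at a solution or converges to a solution $x^*$. In the second case, if $G$ is $q$-flat at $(x^*,-F(x^*))$, then*
$$\|x_k-x^*\|\le C\exp\big(-c\,\tau(q)^k\big).$$

*Proof.* The operator $F'(x_k)$ satisfies (6.1), so these constraints are feasible. Starting from $(x_k,v_k)$, repeatedly replace $v$ by $-m_k(x)$ and update $x$ by (H2). The increments of $v$ are at most $\delta_k(Md)^i$, $i=0,1,\dots$, so the limit satisfies (6.2).

This inner iteration, and any step allowed by (6.2), moves $(x,v)$ by at most $(1+M)\delta_k/(1-Md)$. Moreover,
$$\delta_{k+1}=\|F(x_{k+1})-m_k(x_{k+1})\|\le2d\|x_{k+1}-x_k\|\le\frac{2Md}{1-Md}\,\delta_k.$$
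The total displacement from step $k$ onward is therefore at most $R'\delta_k$. By induction all points stay where the hypotheses apply, and the sequence stops at or converges to a solution.

Let $\alpha_0+\dots+\alpha_k=1$. Apply Lemma 2.4 at $x_{k+1}$ with $B=B_k$, and use (6.1) to replace each $F(x_i)$ by $m_k(x_i)$. Since $m_k$ is affine, we get
$$\delta_{k+1}\le2d\,\Big\|x_{k+1}-\sum\alpha_ix_i\Big\|+2\nu R'^{\,1+p}\sum|\alpha_i|\delta_i^{1+p}.$$
This is (3.3). Flatness gives (3.4) on a sufficiently late tail, and Proposition 3.2 completes the proof. ∎

By Remark 2.1, the restriction $Md<1/3$ can be met near a solution once a good enough approximation of the derivative is available.

**Conclusion.** Under (H1)–(H4), flatness of the set-valued part gives the order per function value in (1.3), and this order is sharp in the worst case over deterministic methods. For semialgebraic maps with locally single-valued inverse, one integer gives the optimal deterministic cost up to an additive constant.

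Single-valuedness cannot simply be dropped from Theorem 5.1(ii). For $G^{-1}(v)=\{0,v\}$ we have $r(\mathbb R^n)=n$ at the origin, yet $0$ solves every problem. The lower bounds proved here do not cover randomized methods or classes of smoother $F$.
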